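\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\ent}{ent}

\title{On the Near-Extremizers of Talagrand's Influence Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{KLSSS15}, Klein, Levi, Safra, Shikhelman and Spinka used tribes of varying sizes to match Talagrand's influence inequality up to a constant. Here we prove that \emph{every} Boolean function on the uniform cube which matches it is approximately built from tribes, provided that tribes may overlap, contain negated variables and carry signed weights. Namely, suppose that $\mu=\E[f]\le 1/2$ and $\sum_j \Inf_j[f]/(1-\log\Inf_j[f])\le K\Var[f]$. Then, for all $\eta,\eps\in(0,1/2]$, the function $f$ is within squared $L^2$-distance $\eps\mu$ of a linear combination of conjunctions $T$, each with $\sum_{j\in T}\Inf_j[f]^\eta\le M$, of which a random input satisfies at most $M\mu$ on average. The number $M$ depends only on $K$, $\eta$ and $\eps$. Likewise, a balanced function whose influences are all $O(\log n/n)$ is determined, up to a small error, by a bounded expected number of satisfied tribes of size $O(n^\eta)$. This size cannot be lowered to $n^{o(1)}$.
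\end{abstract}

\section{Introduction}

The theorem of Kahn, Kalai and Linial~\cite{KKL88} asserts that some variable of a Boolean function $f$ on $n$ fair bits has influence $\Omega(\Var[f]\cdot\frac{\log n}{n})$. The tribes function of Ben-Or and Linial~\cite{BL} shows that this order cannot be improved. Talagrand~\cite{Tal94} refined the theorem to the inequality
\[ \sum_{j=1}^n \frac{\Inf_j[f]}{1-\log\Inf_j[f]}\ge c\cdot\Var[f] \]
with a universal $c>0$. Klein et al.~\cite{KLSSS15} proved a converse: whenever numbers $a_1,\dots,a_n$ make the corresponding sum large enough, some roughly balanced function has its influences below them. Their function is again an OR of disjoint tribes, with sizes adapted to the $a_j$.

Much less is known about the structure of a function that attains these bounds up to a constant factor $K$. Eldan and Gross~\cite{EG22} showed that it must have a large vertex boundary. Friedgut's junta theorem~\cite{Fri98} gives no information here, because a balanced function attaining the KKL bound has total influence of order $\log n$, so that the junta may contain every variable. For biased measures, the work of Friedgut and Bourgain~\cite{Fri99}, Hatami~\cite{Hat12}, Liu and Meng~\cite{LM26}, and Filmus and Minzer~\cite{FM26} has led to a description of functions of bounded total influence in terms of short conjunctions. Those bounds are also at least exponential in the total influence. For the edge-isoperimetric inequality, Keller and Lifshitz~\cite{KL18} obtained an approximation by a DNF of bounded size when the total influence is $2\mu(\log(1/\mu)+O(1))$, where $\mu=\E[f]$.

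We ask whether the appearance of tribes in~\cite{BL,KLSSS15} is forced. These constructions have two features: a random input satisfies boundedly many tribes on average, and the size of each tribe is bounded, up to a constant, by any fixed power of the reciprocal influence of its members. We show that every near-extremizer of Talagrand's inequality, balanced or not, is close to a signed combination of possibly overlapping tribes with the same two features. The bounds depend neither on $n$ nor on the total influence. The result holds for arbitrary prescribed numbers $a_j$, and so it also describes the near-extremizers of the KKL theorem and of the edge-isoperimetric inequality.

One consequence is that the familiar weakness of tribes as a coin-flipping scheme cannot be removed. If a balanced function has all influences $O(\log n/n)$, then for every fixed $\eta>0$ some $O(n^\eta)$ players can shift its expectation by a constant. We also give examples showing that our bounds are nearly optimal when the error is a small constant.

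\section{Main Result}

Throughout, $x$ is uniform in $\{0,1\}^n$, $\log$ is the base-$2$ logarithm and $\ln$ is the natural one. For a Boolean function $f\colon\{0,1\}^n\to\{0,1\}$, the \emph{influence} $\Inf_j[f]$ is the probability that flipping $x_j$ changes $f(x)$. A \emph{tribe} $T$ is a conjunction, possibly empty, of literals on distinct variables. We regard it as a Boolean function, and write $j\in T$ if $x_j$ or its negation occurs in it. Different tribes may share variables. For $K\ge1$ and $0<\eps\le1/2$, put
\[ M(K,\eps)\eqdef\exp\Big(C\,\frac{K}{\eps}\,\ln^2\frac{K}{\eps}\Big), \]
where $C$ is a sufficiently large universal constant.

\begin{thm}\label{thm:main}
Let $0<a_1,\dots,a_n\le1$, $K\ge1$, $0<\eps\le1/2$ and $M=M(K,\eps)$. Let $f$ be a Boolean function with $\mu\eqdef\E[f]>0$ and
\[ \sum_{j=1}^n\frac{\Inf_j[f]}{1-\log a_j}\le K\mu .\]
Then there are tribes $T_1,\dots,T_m$ and coefficients $c_1,\dots,c_m\in[-1,1]$ such that
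\begin{equation}\label{eq:conclusion}
\E\Big[\Big(f-\sum_{i=1}^m c_iT_i\Big)^2\Big]\le\eps\mu,\qquad \sum_{i=1}^m\E[T_i]\le M\mu,
\end{equation}
and
\[ \sum_{j\in T_i}a_j\le M\quad\text{ for all }1\le i\le m .\]
\end{thm}

\begin{proof}
We cut a smoothed version of $f$ into orthogonal pieces, eliminating one variable at a time. A variable that is influential in a piece is fixed to each of its two values, and these values will form the tribes. On a sparse random set of the other variables we take a Fourier expansion instead. Each such step raises an entropy, which the log-Sobolev inequality bounds in terms of the remaining influence. This forces the remaining influence to decay, until the variables that are left can be averaged out. Since the random set is sparse, most of the final coefficients are large, and this bounds the number of satisfied tribes.

Write $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ and $\chi_j=\chi_{\{j\}}$. A real function $g$ of some of the variables has an expansion $g=\sum_S\hat g(S)\chi_S$. We write $g=E_jg+\chi_jD_jg$, where $E_jg$ and $D_jg$ do not depend on $x_j$, and set
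\[ \cE(g)\eqdef\sum_j\|D_jg\|_2^2=\sum_S|S|\hat g(S)^2,\qquad \|g\|_*^2\eqdef\sum_S3^{-|S|}\hat g(S)^2 .\]
The function $\varphi(t)\eqdef t\ln(1/t)$ is nonnegative, concave and subadditive on $[0,1]$, and $\varphi(t^2)\le|t|$ for $|t|\le1$. Jensen's inequality and the log-Sobolev inequality~\cite{Gro75} give, for $|g|\le1$,
\begin{equation}\label{eq:lsi}
\E[\varphi(g^2)]\le\varphi(\|g\|_2^2)\le\E[\varphi(g^2)]+2\cE(g).
\end{equation}
The hypercontractive inequality~\cite{Bon70} and H\"older's inequality give, for all $g$,
\begin{equation}\label{eq:hc}
\|g\|_*^2\le\|g\|_{4/3}^2\le\|g\|_1\|g\|_2 .
\end{equation}

All implicit constants below are universal. It suffices to achieve error $O(\eps\mu)$, since $\eps$ may then be divided by a constant. Put
\[ \kappa\eqdef K/\eps,\qquad r\eqdef\lceil\log\kappa\rceil,\qquad \lambda\eqdef8(r+1),\qquad L\eqdef\kappa r^2 .\]
Let $w_0$ be the power of two in $[4L,8L)$. For $1\le j\le n$, let $w_j$ be the largest power of two not exceeding $w_0+\frac12\ln(1/a_j)$. Then $w_j\ge w_0\ge8$ and $w_j\ge(1-\log a_j)/6$, and we have
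\begin{equation}\label{eq:weights}
\sum_{j=1}^n\frac{\Inf_j[f]}{w_j}\le6K\mu,\qquad a_j\le e^{2w_0-2w_j}\le e^{2w_0}\,\frac{e^{-w_j}}{w_j}.
\end{equation}
With $\omega(S)\eqdef\sum_{j\in S}1/w_j$, define
\[ F\eqdef\sum_Se^{-\omega(S)/\kappa}\hat f(S)\chi_S .\]
Equivalently, $F(x)=\E_y[f(y)]$, where $y$ is obtained by flipping each $x_j$ independently with probability $(1-\rho_j)/2$, and $\rho_j=e^{-1/(\kappa w_j)}$. In particular, $0\le F\le1$ and $\|F\|_2^2\le\E[F]=\mu$.

\begin{claim}\label{clm:smooth}
We have $\|f-F\|_2^2\le2\eps\mu$. Moreover,
\begin{align}
\sum_j\frac{\|D_jF\|_2^2}{w_j}\le\sum_j\frac{\|D_jF\|_1}{w_j}&\le3K\mu,\label{eq:first}\\
\sum_{i\ne j}\frac{\|D_iD_jF\|_2^2}{w_iw_j}&\le\kappa K\mu,\label{eq:second}\\
\sum_j\frac{(D_jF(x))^2}{w_j}&\le\kappa\quad\text{ for every }x.\label{eq:pointwise}
\end{align}
\end{claim}

\begin{proof}
Since $\|D_jf\|_1=\Inf_j[f]/2$ and $\|D_jf\|_2^2=\Inf_j[f]/4$, \eqref{eq:weights} gives $\sum_S\omega(S)\hat f(S)^2\le2K\mu$. The first assertion now follows from $(1-e^{-t})^2\le t$, and \eqref{eq:second} follows from $te^{-2t/\kappa}\le\kappa/2$. The identity $D_jF(x)=\rho_j\E_y[D_jf(y)]$ gives \eqref{eq:first}.

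For fixed $x$, the random variables $(\chi_j(y)-\E_y[\chi_j(y)])/\sqrt{1-\rho_j^2}$ are orthonormal, and the inner product of the $j$-th one with $f(y)$ is $\sqrt{1-\rho_j^2}\,\E_y[D_jf(y)]$. Bessel's inequality and the bound $1-\rho_j^2\ge1/(\kappa w_j)$ yield \eqref{eq:pointwise}.
\end{proof}

Let $A\subseteq[n]$, and let $g$ be a function of the variables in a set $V$, with $|g|\le1$. Write $g=\sum_{R\subseteq A\cap V}\chi_R\,g^A_R$, where each $g^A_R$ depends only on the variables in $V\setminus A$, and define
\[ H_A(g)\eqdef\sum_{R\subseteq A\cap V}\E\big[\varphi\big((g^A_R)^2\big)\big] .\]
This quantity is small when most of $g$ is carried by large values of the coefficients $g^A_R$. We show that this is the case for $F$ when $A$ is sparse and random.

\begin{claim}\label{clm:entropy}
If $A$ contains each $j$ independently, with probability at most $\lambda/w_j$, then
\[ \E_A[H_A(F)]=O(\eps L\mu) .\]
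\end{claim}

\begin{proof}
Put $\Delta(A)\eqdef H_A(F)-H_\emptyset(F)$. We first prove that, for every set $A$ and every partition of it into $A_1$ and $A_2$,
\begin{align}
\Delta(A)&\le\Delta(A_1)+\Delta(A_2)+2\sum_{j\in A}\|D_jF\|_2^2,\label{eq:split}\\
\Delta(A)&\le4\sum_{j\in A}\|D_jF\|_1+2\sum_{i,j\in A,\ i\ne j}\|D_iD_jF\|_2^2.\label{eq:base}
\end{align}
Every term is an average over the variables outside $A$. We may therefore fix them and prove the inequalities for the resulting function $g$ of the variables in $A$, assuming that $b\eqdef\|g\|_2^2>0$. Let $\cS$ be the random set with $\Pr[\cS=S]=\hat g(S)^2/b$, and let $\ent$ denote Shannon entropy in base $e$. Then $H_A(g)=\varphi(b)+b\ent(\cS)$. By \eqref{eq:lsi},
\[ \varphi(b)+b\ent(\cS\cap A_1)=\sum_{R\subseteq A_1}\varphi\big(\|g^{A_1}_R\|_2^2\big)\le H_{A_1}(g)+2\sum_{j\in A_2}\|D_jg\|_2^2 .\]
Add the same inequality with $A_1$ and $A_2$ exchanged. Subadditivity of entropy and $\varphi(b)\ge H_\emptyset(g)$ then give \eqref{eq:split}.

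Next, let $b_j\eqdef\|D_jg\|_2^2=b\Pr[j\in\cS]$. A bit of mean $t$ has entropy at most $t\ln(e/t)$, and $b\le1$. Hence
\[ H_A(g)\le\varphi(b)+\sum_{j\in A}\big(b_j+\varphi(b_j)\big) .\]
By \eqref{eq:lsi}, $\varphi(b)\le H_\emptyset(g)+2\sum_jb_j$ and $\varphi(b_j)\le\|D_jg\|_1+2\cE(D_jg)$. As $b_j\le\|D_jg\|_1$, we obtain \eqref{eq:base}.

Now let $A$ be random, and give each of its elements an independent uniform label in $\{0,1\}^q$, where $q\eqdef\lceil\log(\lambda\kappa)\rceil=O(r)$. Split $A$ according to the successive bits of the labels, using \eqref{eq:split}, and apply \eqref{eq:base} to each of the $2^q$ final parts. Two distinct variables $i,j$ lie in a common part with probability at most $2^{-q}\lambda^2/(w_iw_j)$. Thus, by \eqref{eq:first} and \eqref{eq:second},
\[ \E_A[\Delta(A)]\le(2q+4)\lambda\cdot3K\mu+2^{1-q}\lambda^2\kappa K\mu=O(r^2K\mu) .\]
The claim follows, since $H_\emptyset(F)\le\E[F]=\mu$ and $r^2K=\eps L$.
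\end{proof}

We now describe the decompositions that we use. A \emph{piece} is a triple $P=(Q,R,V)$, where $Q$ is a tribe and $R,V\subseteq[n]$ are disjoint from each other and from the variables of $Q$. The variables in $V$ are \emph{live}. For a real function $h$ on $\{0,1\}^n$, put
\[ \pi_P\eqdef\E[Q],\qquad h_P(x_V)\eqdef\E[h\chi_R\mid Q=1,\ x_V] .\]
Then $Q\chi_Rh_P$ is the orthogonal projection of $h$ onto the space of functions of the form $Q\chi_R\,g(x_V)$, and its squared norm is $\pi_P\|h_P\|_2^2$. For live $j$ we have $D_j(h_P)=(D_jh)_P$. Given a live $j$, write $V'=V\setminus\{j\}$. We allow three operations.
\begin{itemize}
\item A \emph{query} replaces $P$ by $(Q\wedge x_j,R,V')$ and $(Q\wedge\neg x_j,R,V')$. It halves $\pi_P$ and replaces $h_P$ by its two restrictions.
\item An \emph{expansion} replaces $P$ by $(Q,R,V')$ and $(Q,R\cup\{j\},V')$. It replaces $h_P$ by $E_jh_P$ and $D_jh_P$.
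\item A \emph{drop} replaces $P$ by $(Q,R,V')$ alone. It replaces $h_P$ by $E_jh_P$.
\end{itemize}
A \emph{system} $\cP$ is a family of pieces obtained from $(1,\emptyset,[n])$ by such operations. The first two operations split the space of a piece into two orthogonal subspaces, and the third passes to a subspace. Hence the spaces of the pieces of a system are mutually orthogonal, and
\begin{equation}\label{eq:bessel}
\sum_{P\in\cP}\pi_P\|h_P\|_2^2\le\|h\|_2^2 .
\end{equation}
Define $\mass(P)\eqdef\pi_P\|F_P\|_2^2$ and
\[ \cE_j(\cP)\eqdef\sum_{P\in\cP:\ j\text{ live}}\pi_P\|D_jF_P\|_2^2,\qquad \cE(\cP)\eqdef\sum_j\cE_j(\cP),\qquad \Psi(\cP)\eqdef\sum_{P\in\cP}\pi_P\,\varphi(\|F_P\|_2^2) .\]
An operation on $P$ at $j$ lowers $\cE_j$ by $\pi_P\|D_jF_P\|_2^2$. Queries and expansions preserve the total mass and every other $\cE_i$, and drops do not increase them.

\begin{claim}\label{clm:upper}
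If all the expansions leading to $\cP$ were made at variables in $A$, then
\[ 0\le\Psi(\cP)\le2\cE(\cP)+H_A(F)+3\mu .\]
\end{claim}

\begin{proof}
The function $\psi(t)\eqdef\varphi(t^2)+3t^2$ is nonnegative and convex on $[-1,1]$, as it is continuously differentiable and $\psi''(t)=-4\ln|t|$ for $t\ne0$. Let
\[ \Phi(g)\eqdef\sum_R\E[\psi(g^A_R)]=H_A(g)+3\|g\|_2^2 .\]
We check that $\sum_P\pi_P\Phi(F_P)$ never increases. A query outside $A$ or an expansion in $A$ leaves it unchanged. A drop in $A$ deletes nonnegative terms, and a drop outside $A$ is covered by Jensen's inequality. A query at $j\in A$ replaces each pair $u=g^A_R$, $v=g^A_{R\cup\{j\}}$ by $u+v$ and $u-v$, with half the weight each, and
\[ \tfrac12\varphi((u+v)^2)+\tfrac12\varphi((u-v)^2)\le\varphi(u^2+v^2)\le\varphi(u^2)+\varphi(v^2) .\]
By going on to query all the live variables of $\cP$, we conclude that
\[ \sum_{P\in\cP}\pi_P\E[\varphi(F_P^2)]\le\Phi(F)\le H_A(F)+3\mu .\]
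It remains to apply \eqref{eq:lsi} to each $F_P$.
\end{proof}

Call a live variable $j$ \emph{heavy} in $P$ if $\|D_jF_P\|_2^2>e^{-w_j}\|F_P\|_2^2$. To \emph{clean} a system is to query heavy variables, by some fixed rule, until no piece has one. We start from the piece $(1,\emptyset,[n])$ and clean. We then perform one round for each power of two $s$, going down from $\max_jw_j$ to $s_0\eqdef2^{-r}w_0$. Round $s$ has two steps.
\begin{enumerate}[(1)]
\item Go through the variables $j$ with $s\le w_j\le2^rs$, which we call \emph{active}. For each one, toss a fresh coin and \emph{mark} $j$ with probability $8/w_j$. If it is marked, expand at $j$ every piece in which $j$ is live, and then clean.
\item Drop from every piece all live variables with $w_j=2^rs$, and then clean.
\end{enumerate}
After the last round no variable is live. Let $A$ be the set of variables that are ever marked, and let $\Lambda\eqdef H_A(F)+3\mu$. Each variable is active in at most $r+1$ rounds. So, taking expectation over the coins, Claim~\ref{clm:entropy} gives
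\begin{equation}\label{eq:Lambda}
\E[\Lambda]=O(\eps L\mu)=O(\eps w_0\mu).
\end{equation}
By Claim~\ref{clm:upper}, $\Psi\le2\cE+\Lambda$ at all times. Let $\cP_s$ be the system at the end of step (1) of round $s$, and let $B_s\eqdef\E[\cE(\cP_s)]$. For powers of two $s>\max_jw_j$, set $B_s\eqdef\cE(F)$.

\begin{claim}\label{clm:decay}
Summing over powers of two,
\[ \sum_{s\ge s_0}\frac{B_s}{2^rs}=O(\eps\mu) .\]
\end{claim}

\begin{proof}
We follow the quantity $\Theta\eqdef\Psi-2\cE$ through step (1) of round $s$. Consider an operation on $P$ at $j$, and let $g=F_P$.

Suppose it is a query. Let $u(x_j)$ be the $L^2$-norm of the restriction of $g$ to the given value of $x_j$. By the triangle inequality, $|D_ju|\le\|D_jg\|_2$. Applying \eqref{eq:lsi} to $u$ shows that $\Psi$ falls by at most $2\pi_P\|D_jg\|_2^2$. Thus $\Theta$ does not decrease.

Suppose it is an expansion. Write $b_0=\|E_jg\|_2^2$, $b_1=\|D_jg\|_2^2$ and $b=b_0+b_1$. Since $j$ is not heavy in $P$,
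\[ \varphi(b_0)+\varphi(b_1)-\varphi(b)=b_0\ln\frac{b}{b_0}+b_1\ln\frac{b}{b_1}\ge w_jb_1 ,\]
where a term with $b_i=0$ is zero. Hence marking $j$ raises $\Theta$ by at least $w_j\cE_j$, with $\cE_j$ evaluated just before the coin is tossed. The coin is independent of this value, and $\cE_j$ never increases. The expected gain at $j$ is therefore at least $8\,\E[\cE_j(\cP_s)]$.

At the beginning of the step $\E[\Theta]\ge-2B_{2s}$, and at its end $\Theta\le\Lambda$. Consequently,
\[ 8\sum_{j\text{ active}}\E[\cE_j(\cP_s)]\le2B_{2s}+\E[\Lambda] .\]
The variables with $w_j>2^rs$ are no longer live, so
\[ B_s\le\frac{B_{2s}}4+\frac{\E[\Lambda]}8+\sum_{j:\ w_j<s}\|D_jF\|_2^2 .\]
This also holds trivially for $s>\max_jw_j$. Divide by $s$ and sum. By \eqref{eq:first}, the finite quantity $\Sigma\eqdef\sum_{s\ge s_0}B_s/s$ satisfies
\[ \Sigma\le\frac{\Sigma}2+\frac{\E[\Lambda]}{4s_0}+3K\mu .\]
Since $2^{-r}K\le\eps$, we get $2^{-r}\Sigma\le\E[\Lambda]/(2w_0)+6\eps\mu$, which is $O(\eps\mu)$ by \eqref{eq:Lambda}.
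\end{proof}

Next we bound the mass lost in step (2).

\begin{claim}\label{clm:drop}
Let $\cP$ be a system with no heavy variables, let $w\ge w_0$ and let $W=\{j:w_j=w\}$. Dropping all live variables of $W$ lowers the total mass by at most
\[ \frac{20}{w}\big(\Psi(\cP)+\cE(\cP)\big)+10\kappa we^{-w/8}\mu .\]
\end{claim}

\begin{proof}
The loss equals $\sum_P\pi_P\sum_{S\cap W\ne\emptyset}\widehat{F_P}(S)^2$. Put $t=w/20$. The pieces with $\|F_P\|_2^2<e^{-t}$ contribute at most $\Psi(\cP)/t$, and the sets with $|S|>t$ contribute at most $\cE(\cP)/t$. Let $\cP'$ consist of the pieces with $\|F_P\|_2^2\ge e^{-t}$. By \eqref{eq:bessel}, $\sum_{P\in\cP'}\pi_P\le e^t\mu$. The rest of the loss is at most
\begin{equation}\label{eq:rest}
3^t\sum_{P\in\cP'}\pi_P\sum_{j\in W\text{ live}}\|(D_jF)_P\|_*^2 .
\end{equation}
For $j\in W$, write $D_jF=u_j+v_j$, where $u_j$ equals $D_jF$ at the points where $|D_jF|>e^{-w/4}$ and vanishes elsewhere. By \eqref{eq:pointwise} and \eqref{eq:first},
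\begin{equation}\label{eq:uv}
\sum_{j\in W}|u_j(x)|\le\kappa we^{w/4}\ \text{ for every }x,\qquad \sum_{j\in W}\|v_j\|_2^2\le3Kwe^{-w/4}\mu .
\end{equation}
If $j\in W$ is live in $P$, then $\|(D_jF)_P\|_2\le e^{-w/2}$, as $j$ is not heavy. It follows that
\[ \|(D_jF)_P\|_*^2\le4e^{-w/2}\|(u_j)_P\|_1+2\|(v_j)_P\|_2^2 .\]
Indeed, this is clear if $\|(v_j)_P\|_2\ge\|(D_jF)_P\|_2$. Otherwise $\|(u_j)_P\|_2\le2e^{-w/2}$, and we use the triangle inequality for $\|\cdot\|_*$ and apply \eqref{eq:hc} to $(u_j)_P$.

The first bound in \eqref{eq:uv} gives $\sum_{j\in W}\|(u_j)_P\|_1\le\kappa we^{w/4}$ for every $P$. Using \eqref{eq:bessel} for each $v_j$, we find that \eqref{eq:rest} is at most
\[ 3^t\big(4\kappa e^t+6K\big)we^{-w/4}\mu\le10\kappa w(3e)^{w/20}e^{-w/4}\mu\le10\kappa we^{-w/8}\mu .\qedhere\]
\end{proof}

Apply Claim~\ref{clm:drop} to each $\cP_s$, with $w=2^rs$. Since $we^{-w/8}=O(w^{-2})$, the expected mass lost during the whole process is at most
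\[ \sum_{s\ge s_0}\frac{20\,(3B_s+\E[\Lambda])}{2^rs}+O\Big(\frac{\kappa\mu}{w_0^2}\Big)=O(\eps\mu) ,\]
by Claim~\ref{clm:decay}, \eqref{eq:Lambda} and $w_0\ge\kappa\ge1/\eps$. By Markov's inequality, we may fix the coins so that the lost mass is $O(\eps\mu)$ and $\Lambda=O(\eps L\mu)$.

In the final system each $F_P$ is a constant $c_P\in[-1,1]$, and $\cE=0$. Thus
\[ \sum_P\mass(P)\ln(1/c_P^2)=\Psi\le\Lambda ,\]
and the pieces with $c_P^2<e^{-L}$ have total mass $O(\eps\mu)$. We discard them.

It remains to control the sizes of the tribes. For $P=(Q,R,V)$, let $\cost(P)$ be the sum of $e^{-w_j}/w_j$ over all $j$ in $Q$ or in $R$. The quantity
\[ \sum_P\mass(P)\cost(P)+\sum_j\frac{\cE_j}{w_j} \]
never increases during the process. Indeed, a query or an expansion on $P$ at $j$ lowers the second sum by $\pi_P\|D_jF_P\|_2^2/w_j$. A query raises the first sum by $\mass(P)e^{-w_j}/w_j$, which is smaller because $j$ is heavy. An expansion raises it by $\pi_P\|D_jF_P\|_2^2\,e^{-w_j}/w_j$, and a drop raises neither sum. The initial value is at most $3K\mu$ by \eqref{eq:first}. So the final pieces with $\cost(P)>\kappa$ have total mass at most $3\eps\mu$, and we discard them as well.

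Let $G$ be the sum of $c_PQ\chi_R$ over the pieces that remain. By orthogonality, $\|F-G\|_2^2$ is the total mass lost or discarded. Together with Claim~\ref{clm:smooth}, this gives $\|f-G\|_2^2=O(\eps\mu)$. Each $Q\chi_R$ is a sum, with signs, of $2^{|R|}$ tribes, one for each assignment to $R$, and their expectations add up to $\pi_P$. The expectations of all the resulting tribes therefore add up to
\[ \sum_P\pi_P\le e^L\sum_P\mass(P)\le e^L\mu .\]
By \eqref{eq:weights}, each of these tribes $T$ satisfies $\sum_{j\in T}a_j\le\kappa e^{2w_0}\le\kappa e^{16L}$. Since $L=O(\kappa\ln^2\kappa)$, this proves the theorem.
\end{proof}

\section{Consequences and Tightness}

Suitable choices of the numbers $a_j$ turn Theorem~\ref{thm:main} into an inverse theorem for Talagrand's inequality, for the KKL theorem, and for the edge-isoperimetric inequality $\sum_j\Inf_j[f]\ge2\mu\log(1/\mu)$. If $\E[f]>1/2$, the following applies to $1-f$. Variables of zero influence contribute zero to Talagrand's sum.

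\begin{cor}\label{cor:inverse}
Let $K\ge1$, $0<\eta\le1$, $0<\eps\le1/2$ and $M=M(K/\eta,\eps)$. Let $f$ be a Boolean function with $0<\mu=\E[f]\le1/2$. In each of the following cases there are tribes $T_i$ and coefficients $c_i\in[-1,1]$ satisfying \eqref{eq:conclusion} and the stated bound.
\begin{enumerate}[(i)]
\item If $\sum_j\Inf_j[f]/(1-\log\Inf_j[f])\le K\Var[f]$, then $\sum_{j\in T_i}\Inf_j[f]^\eta\le M$ for all $i$.
\item If $\max_j\Inf_j[f]\le K\Var[f]\cdot\frac{\log n}{n}$, then every $T_i$ has at most $Mn^\eta$ variables.
\item If $\sum_j\Inf_j[f]\le K\mu\log(1/\mu)$, then every $T_i$ has at most $M\mu^{-\eta}$ variables.
\end{enumerate}
Moreover, if $\eps\le1/8$, then one of these tribes satisfies $\big|\E[f\mid T_i=1]-\mu\big|\ge1/(4M)$.
\end{cor}

\begin{proof}
In case (i), delete the variables of zero influence and take $a_j=\Inf_j[f]^\eta$. In cases (ii) and (iii), take $a_j=n^{-\eta}$ and $a_j=\mu^\eta$, respectively. As $\Var[f]\le\mu$, the hypothesis of Theorem~\ref{thm:main} holds in each case with $K/\eta$ in place of $K$. For the last assertion, let $G=\sum_ic_iT_i$. By the Cauchy--Schwarz inequality,
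\[ \sum_ic_i\,\E[T_i]\big(\E[f\mid T_i=1]-\mu\big)=\E[G(f-\mu)]\ge\mu(1-\mu)-\mu\sqrt{\eps(1-\mu)}\ge\frac\mu4 ,\]
while $\sum_i|c_i|\,\E[T_i]\le M\mu$.
\end{proof}

The tribes of Ben-Or and Linial have logarithmic size, and one might hope for the same in case (ii). The next example rules this out, even for monotone functions.

\begin{thm}\label{thm:lower}
For all integers $\ell\ge2$ and $k\ge1$ there is a monotone Boolean function $f$ on $n$ variables, with $2^{\ell k}\le n\le2^{4\ell k}$, such that
\[ \frac13\le\E[f]\le\frac12,\qquad \max_j\Inf_j[f]\le\frac{4\ell k}{n}\le\frac{4\log n}{n}, \]
and the following holds. If tribes $T_i$ with at most $2^k$ variables each and real numbers $c_i$ satisfy $\|f-\sum_ic_iT_i\|_2^2\le1/288$, then $\sum_i|c_i|\,\E[T_i]\ge e^{\ell/2}/36$.
\end{thm}

\begin{proof}
Let $X$ be an OR of $2^k$ disjoint ANDs of $\ell k$ variables each, and let $Y$ be an AND of $\ell2^k$ disjoint ORs of $k$ variables each. Their means $p$ and $q$ satisfy
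\[ 2^{k-\ell k-1}\le p\le2^{k-\ell k}\le2^{-k},\qquad 4^{-\ell}\le q\le e^{-\ell} .\]
Let $N=\lfloor1/(2pq)\rfloor$, so that $0.43\le Npq\le1/2$. Take copies $X_b$ and $Y_b$ on disjoint sets of variables, and define
\[ f\eqdef\bigvee_{b=1}^N(X_b\wedge Y_b) .\]
Then $n=2N\ell k2^k$ and $\E[f]=1-(1-pq)^N$ lie in the stated ranges. A variable of $X_b$ has influence at most $2^{1-\ell k}q$, and a variable of $Y_b$ has influence at most $2^{1-k}pq/(1-2^{-k})$. Both are at most $4pq2^{-k}\le4\ell k/n$.

We construct a function that correlates with $f$ but has a small average on every short tribe. Put $\theta=\sqrt q\le1/e$ and
\[ Z_b\eqdef\frac{1-\theta X_b}{1-\theta p},\qquad h\eqdef\sum_{b=1}^NX_b(Y_b-q)\prod_{b'\ne b}Z_{b'} .\]
The summands of $h$ have mean zero and are orthogonal. Since $\E[Z_b^2]\le1+2pq$, we get $\|h\|_2^2\le Npq(1+2pq)^N\le2$. Also, $1-f=\prod_b(1-X_bY_b)$ and $\E[(1-X_bY_b)Z_b]\ge1-pq$, so that
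\[ \E[fh]=-\E[(1-f)h]\ge Npq(1-q)(1-pq)^{N-1}\ge\frac16 .\]

Now condition on a tribe $T$ with at most $2^k$ variables. All the $X_b$ and $Y_b$ remain independent, with new means $p_b$ and $q_b$. At most $2^k$ clauses of $Y_b$ are affected, so $q_b\le(1-2^{-k})^{-2^k}q\le4q$. Let $U$ be the set of $b$ for which $T$ shares a variable with $X_b$ or $Y_b$, and let $\sigma=\sum_{b\in U}p_b$. Only the summands with $b\in U$ have nonzero conditional mean, and $Z_b$ has conditional mean $1$ for $b\notin U$. Therefore,
\[ \big|\E[h\mid T=1]\big|\le3q\,\sigma e^{-\theta(\sigma-1)}(1-\theta p)^{-2^k}\le\frac{3q\,e^{\theta}}{e\theta(1-\theta)}\le3\sqrt q\le3e^{-\ell/2} .\]
For $G=\sum_ic_iT_i$ as in the statement, we conclude that
\[ 3e^{-\ell/2}\sum_i|c_i|\,\E[T_i]\ge\E[Gh]\ge\frac16-\sqrt{\frac{2}{288}}=\frac1{12} .\qedhere\]
\end{proof}

Fix $\eps\le1/144$. These functions satisfy the hypothesis of Theorem~\ref{thm:main} with $a_j=2^{-k/2}$ and $K=24\ell$. Letting $k\to\infty$ shows that any valid $M$ is at least $e^{K/48}/18$. Thus the dependence of $\ln M$ on $K$ is optimal up to the factor $\ln^2K$. The same functions satisfy the hypothesis of Corollary~\ref{cor:inverse}(ii) with $K=18$, and taking $\eta=1/(8\ell)$ shows that $M$ must grow exponentially in $1/\eta$. Finally, since $2^k\ge n^{1/(4\ell)}$ and $\ell$ is arbitrary, no fixed size bound of the form $n^{o(1)}$ in case (ii) is compatible with a bounded expected number of satisfied tribes.

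\section{Acknowledgments}

Several ingredients of the proof come from earlier work. The use of the log-Sobolev inequality to prove influence inequalities appears in Falik and Samorodnitsky~\cite{FS07} and, together with random restrictions, in Kelman, Khot, Kindler, Minzer and Safra~\cite{KKKMS21}. Claim~\ref{clm:entropy} is a weighted variant, for smoothed functions, of the Fourier entropy bound of Kelman, Kindler, Lifshitz, Minzer and Safra~\cite{KKLMS20}, who also use random partitions. Restricted Fourier coefficients were used to bound entropy by Han~\cite{Han23}. Claim~\ref{clm:drop} adapts the argument of~\cite{KKL88,Fri98}. Querying influential variables until none is left is a standard device in regularity lemmas, and our systems are a form of the wavelet packet decompositions of Coifman and Wickerhauser~\cite{CW92}.

\end{document}
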